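# A Single Short Proof of Policy Improvement by Parallel Rollout for Finite-Horizon and Bounded Discounted Rewards

Claude

*Autonomous unpublished manuscript*

***Abstract* -- Chang, Givan, and Chong showed that *parallel rollout*, computed from exact value functions, does at least as well as each of finitely many base policies from every initial state. They gave one argument for total reward over a finite horizon, with the policy in its nonstationary form. They gave another, resting on a fixed-point lemma, for discounted reward with stationary policies. We obtain both results from one chain of three inequalities. The state space is arbitrary and expectations are assumed finite. In the discounted case we take the rewards to be bounded, a restriction that is implicit in the original proof and cannot simply be dropped. The argument needs no auxiliary lemma, fixed-point theorem, or telescoping sum. Its device, bounding a worst-case shortfall in terms of itself, is classical.**

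## I. Introduction

Rollout (Bertsekas and Castanon (1999)) controls a Markov decision process (MDP) by looking one step ahead and valuing the next state with a base policy. Chang, Givan, and Chong (2004), abbreviated CGC below, allow a finite set of base policies and value the next state with whichever is best there. Their main theorem says that the resulting *parallel rollout* policy is no worse than any member of the set. It has a finite-horizon part (their Theorem 1) and a discounted part (their Theorem 4).[^1]

CGC prove the first part by backward induction. For the second they iterate a monotone contraction to its fixed point. The simplest later proof we know is that of Cheng, Kolobov, and Agarwal (2020), who treat the finite horizon with the performance difference identity (Ng, Harada, and Russell (1999); Kakade and Langford (2002)). Barreto *et al.* (2017) prove a similar guarantee for a different rule, which maximizes over the base policies outside the expectation. Li *et al.* (2021) treat deterministic systems with nonnegative costs by means of a comparison principle.

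We give one proof for both parts, with exact values throughout and bounded rewards in the discounted part. Let $d_n$ be the most by which parallel rollout falls short of a base policy when $n$ stages remain, and let $\gamma$ be the discount factor. A single step of the system shows that $d_n\le\gamma d_{n-1}$. This settles the finite horizon because $d_0=0$, and it settles the infinite horizon because $\infty-1=\infty$.

Bounding the largest gap in terms of itself is not our idea. Singh and Yee (1994) use it for the loss of a greedy policy. Bertsekas and Tsitsiklis (1996, Section 6.2) use it for approximate policy iteration from one base policy. We only observe that, applied jointly to all states and base policies and indexed by the horizon, it proves the whole theorem of CGC at once.

Section II fixes notation common to the two criteria. Section III contains the proof and compares it with its predecessors, and Section IV concludes. The appendices cover policy switching and the role of the hypotheses.

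[^1]: Theorem, equation, and figure numbers for CGC follow the authors' manuscript.

## II. Markov Decision Processes

The system evolves by $x_{t+1}=f(x_t,u_t,w_t)$ on a state space $X$ and earns the real reward $r[x_t,u_t,w_t]$. The control $u_t$ lies in a finite nonempty set $U(x_t)$, and the disturbances $w_t$ are independent and uniform on $[0,1]$. The space $X$ need not be finite, so partially observable problems are included through their information states.

Fix a horizon $H\in\{1,2,\dots\}\cup\{\infty\}$ and a factor $\gamma\in(0,1]$. We index time by the number $n$ of stages remaining, with the convention $\infty-t=\infty$. Thus $n$ ranges over $0,\dots,H$ if $H$ is finite, and $n=\infty$ at all times otherwise. A policy $\pi$ takes the action $\pi_n(x)\in U(x)$ at state $x$ when $n\ge1$ stages remain. It may therefore be nonstationary when $H$ is finite, and it is stationary when $H=\infty$. Its value is

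$$V_n^\pi(x)=E\Big\{\sum_{0\le t<n}\gamma^t\,r[x_t,\pi_{n-t}(x_t),w_t]\ \Big|\ x_0=x\Big\},\tag{1}$$

so $V_0^\pi=0$. As is implicit in CGC, all maps are measurable and all expectations and sums converge absolutely.

For a function $V$ on $X$, put

$$Q^V(x,u)=E_w\{r[x,u,w]+\gamma V(f(x,u,w))\}.\tag{2}$$

Separating the term $t=0$ in (1) and conditioning on $w_0$ gives, for $n\ge 1$ finite or infinite,

$$V_n^\pi(x)=Q^{V_{n-1}^\pi}(x,\pi_n(x)).\tag{3}$$

It is clear from (2) that raising $V$ cannot lower $Q^V$, and that adding a constant $c$ to $V$ adds $\gamma c$ to $Q^V$.

## III. Parallel Rollout

### A. The Policy

Given a finite set $\Pi\neq\emptyset$ of base policies, write $\psi_n(x)=\max_{\pi\in\Pi}V_n^\pi(x)$. The parallel rollout policy $\rho$, called $\pi_{\rm pr}$ in CGC, is defined by

$$\rho_n(x)\in\operatorname*{arg\,max}_{u\in U(x)}Q^{\psi_{n-1}}(x,u),\tag{4}$$

with ties broken in any measurable way. For finite $H$ and $\gamma=1$ this is the nonstationary policy of their Theorem 1. For $H=\infty$ it is the stationary policy of their Theorem 4.

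### B. Analysis

**Theorem 1:** *In the setting of Section II, suppose that either (a) $H$ is finite, or (b) $H=\infty$, $\gamma<1$, and $r$ is bounded. Then the policy $\rho$ of (4) satisfies $V_H^\rho(x)\ge V_H^\pi(x)$ for every $\pi\in\Pi$ and every $x\in X$.*

**Proof:** Define the worst shortfall

$$d_n=\sup_{\pi\in\Pi,\ x\in X}\big(V_n^\pi(x)-V_n^\rho(x)\big).$$

We must show that $d_H\le0$. Take $n\ge1$ with $d_{n-1}$ finite. By definition, $V_{n-1}^\pi\le\psi_{n-1}\le V_{n-1}^\rho+d_{n-1}$ for each $\pi\in\Pi$. Hence, for every $x$,

$$V_n^\pi(x)\ \le\ Q^{\psi_{n-1}}(x,\pi_n(x))\ \le\ Q^{\psi_{n-1}}(x,\rho_n(x))\ \le\ V_n^\rho(x)+\gamma d_{n-1}.\tag{5}$$

The outer inequalities come from inserting these two bounds into (3), and the middle one is (4). Therefore $d_n\le\gamma d_{n-1}$.

In case (a), $d_0=0$, so $d_1,\dots,d_H\le0$ in turn. In case (b), $d_\infty$ is finite because $r$ is bounded, and $d_\infty\le\gamma d_\infty$ forces $d_\infty\le0$. **Q.E.D.**

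### C. Comparison with Earlier Proofs

The discounted proof of CGC and the proof of Cheng *et al.* both have two stages. The first stage is the one-step inequality $\psi_n(x)\le Q^{\psi_{n-1}}(x,\rho_n(x))$, which corresponds to the first two inequalities of (5). The second stage carries that inequality along the whole future of $\rho$:

- CGC introduce the evaluation operator of $\rho$ on a Banach space. They apply it repeatedly to $\psi_\infty$, note that the iterates increase, and identify their limit through the contraction mapping theorem.
- Cheng *et al.* write $V^\rho-\psi$ as a sum of expected one-step gains over the state distributions of $\rho$. Adapting this to the discounted criterion also requires showing that the remainder of the telescoping sum vanishes. The same computation can be phrased with a submartingale or a Neumann series.

In our proof the third inequality of (5) replaces the second stage. Once (3) is noted, the argument looks at only one transition. It forms no iterates, multistep distributions, or limits, and the same line serves both criteria.

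This is the sense in which the proof is simpler, and the gain lies in the discounted part and in the unification. For the finite horizon taken alone, (5) is a condensed form of the induction in CGC, and we claim no improvement there beyond brevity.

## IV. Conclusion

With exact values, the finite-horizon and bounded discounted guarantees for parallel rollout are two readings of the inequality $d_n\le\gamma d_{n-1}$. Like the theorems of CGC, the result does not address sampling error or the receding-horizon implementation.

## APPENDIX A: Policy Switching under Both Criteria

The *policy switching* policy $\sigma$ sets $\sigma_n(x)=\pi_n(x)$, where $\pi\in\Pi$ is a base policy attaining $\psi_n(x)$. The following result contains Theorems 2 and 3 of CGC.

**Theorem 2:** *Under the hypotheses of Theorem 1, $V_H^\sigma(x)\ge V_H^\pi(x)$ for every $\pi\in\Pi$ and every $x\in X$.*

**Proof:** Define $d_n$ with $\sigma$ in place of $\rho$. Given $n$ and $x$, let $\pi$ be the base policy that $\sigma$ selects there. Then (5) holds for this $\pi$, with equality in the middle. Its left side is $\psi_n(x)$, so $d_n\le\gamma d_{n-1}$ again, and the proof ends as before. **Q.E.D.**

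## APPENDIX B: The Role of the Hypotheses

### A. Bounded Rewards

In this subsection $H=\infty$ and $\gamma<1$, and we omit horizon subscripts. CGC do not list boundedness in their Theorem 4, but their appeal to a contraction on a Banach space presupposes a growth condition.

Some such condition is necessary. Take $\gamma=1/2$ and states $k=0,1,2,\dots$. At state $k$ the controller may *stop*, earning $3^k$ and nothing afterwards, or *wait*, earning $0$ and moving to $k+1$. Let the only base policy always stop. Since $3^{k+1}/2>3^k$, rollout waits forever and earns $0$.

Our proof uses boundedness only to obtain $d<\infty$. This is the weakest possible hypothesis, since the conclusion is $d\le0$.

The proof also covers weighted supremum norms. Suppose that $v>0$ and $\alpha<1$ satisfy $\gamma E_w\,v(f(x,u,w))\le\alpha v(x)$ for all $x$ and $u$. Suppose also that $V^\pi/v$ is bounded for each $\pi\in\Pi\cup\{\rho\}$. Redefine $d$ as the supremum of $(V^\pi(x)-V^\rho(x))/v(x)$ over $\pi\in\Pi$ and $x\in X$. If $d>0$, then $\psi\le V^\rho+dv$, and (5) holds with $\alpha d\,v(x)$ as its last term. This gives $d\le\alpha d$, a contradiction.

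### B. Exact Values

Theorem 1, like the theorems of CGC, concerns rule (4), which is their Equation (9). The sampling procedure in their Figure 1 instead picks the best base policy separately on each simulated trace. That is a different rule, and the guarantee can fail for it.

Take $H=2$ and $\gamma=1$. At the initial state, action $a$ earns $2/3$ and nothing afterwards, while action $b$ earns $0$ and leads to a bet paying $1$ for correctly calling a fair coin. Two base policies both choose $a$ initially. At the bet, one calls heads and the other calls tails.

On every simulated trace one of them wins the bet, so the per-trace rule values $b$ at $1$ and chooses it. Its expected reward is then $1/2$, below the $2/3$ of either base policy. Rule (4) values $b$ at $1/2$ and chooses $a$.
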